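\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\newcommand{\df}[1]{\textit{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prefs}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title[A canonical utility function]{A canonical utility function, and how to recover it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an explicit utility function that varies continuously with the preference it represents. The utility of an alternative is the probability that it beats a threshold found by random bisection. Mas-Colell proved that jointly continuous utilities exist on locally compact spaces, and doubted that one could be simply constructed. We also determine exactly on which spaces joint continuity is possible. The construction can be run on data. It yields a single estimator that, from noisy binary choices, recovers a continuous utility for every continuous preference on any connected separable metric space. Monotonicity, local strictness, finite dimension, finite VC dimension, and a uniform bound on the error probability are all unnecessary.
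\end{abstract}
\maketitle

\section{Introduction}

Choice data consist of comparisons, while economic models are written in terms of utility numbers. \citet{CEL23} ask when the step from the first to the second can be trusted. If the comparisons pin down a preference more and more closely, can a utility function be pinned down as well?

Two kinds of answer are available. The first relies on a yardstick. An analyst who knows that more money is better can measure an act by the sure payment, or the chance of the top prize, that is just as good. The utilities recovered by \citet{CEL23} are of this type, and an objective direction of improvement is central to their account. The second answer is a theorem of \citet{MC77}: on a locally compact space, one can assign a utility to every continuous preference so that nearby preferences receive nearby utilities. This needs no yardstick, but it only asserts existence. As \citet{CEL23} recall, Mas-Colell thought that a ``simple constructive'' or ``canonical'' way of finding such an assignment was unlikely to exist.

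This paper supplies one. Draw two alternatives at random, one better than the other. Draw a third that lies between them in the agent's ranking, and let a fair coin decide which of the two it replaces. Repeating this step produces a shrinking bracket. The utility of $x$ is the probability that the bracket ends up below $x$. The draws are weighted so that near ties are rarely used, which makes utility continuous in the preference. The coin keeps the bracket from settling on any given indifference class, however large, which makes utility continuous in $x$.

Our first main result (Theorem~\ref{thm:canonical}) is that this recipe is jointly continuous on connected spaces. With one additional move, it covers every space in Mas-Colell's theorem. We then find the exact scope of joint continuity (Theorem~\ref{thm:scope}). Every continuously parametrized family of preferences on a separable metric space has a jointly continuous utility if and only if the space is connected or locally compact. If utility must depend on the preference alone, and be continuous under closed convergence, then a connected space qualifies if and only if it is locally compact at a dense set of points. We also show that a general utility can be made to agree with the parametrization of a specific model (Proposition~\ref{prop:extension}).

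Our second main result (Theorem~\ref{thm:recovery}) concerns data. Random bisection can be run on empirical choice frequencies, even when these are not transitive. The resulting estimates converge almost surely, and uniformly on compact sets, to a continuous representation of the agent's preference. This holds for \emph{every} continuous preference on a connected separable metric space. The only assumption on errors is that an alternative is chosen with probability above one half exactly when it is strictly better. So an objective direction of improvement is not needed to recover a utility. When there is one, it serves to put the estimate in familiar units. In particular, all the Anscombe-Aumann representations in \citet{CEL23} can be recovered from noisy choices (Corollary~\ref{cor:yardstick}). Finally, we bound the average error in utility by the error in preference, with a constant and an exponent that do not depend on the space (Theorem~\ref{thm:rate}).

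\paragraph{Related literature.}

Continuous representations of a single preference go back to \citet{Eilenberg} and \citet{Debreu}. Explicit representations that behave well as the preference varies are known for restricted classes. \citet{Kannai} uses the diagonal to represent monotone preferences, and \citet{Neuefeind} uses the measure of the lower contour set when indifference classes are null; see also \citet{MountReiter}. The general existence results are due to \citet{MC77} and \citet{Levin}, and are surveyed by \citet{BridgesMehta}. Levin allows incomplete preferences, which we do not treat. \citet{CCM} and \citet{Minguzzi} extend this line of work to $k_\omega$-spaces, which among metric spaces are again the locally compact separable ones. \citet{OCallaghan} finds minimal conditions for continuity in the parameter.

On the statistical side, the closest papers are \citet{CEL21}, which estimates preferences within a closed class of locally strict preferences, and \citet{CEL23}, whose sampling model we use. The latter estimates Wald utilities on subsets of $\R^d$. It assumes that they are uniformly Lipschitz or homogeneous, and that the probability of a correct choice is bounded away from one half. Its error bound requires finite VC dimension, which fails for max-min preferences with three or more states \citep{BasuEchenique}. More recent work studies noisy comparisons under expected utility \citep{ChenLiu}, or asks what is recovered by fitting a Bradley-Terry model \citep{Pukdee}.

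Several of our ingredients are borrowed. Building a function by repeatedly inserting intermediate points is the classical method of Cantor and Urysohn. Random subdivision of an interval is how \citet{DubinsFreedman} generate random distribution functions. We measure the strength of a comparison by a distance introduced by \citet{Shafer}, and estimate choice probabilities by histograms, as in the theory of universal consistency \citep{DGL}. Proposition~\ref{prop:extension} is in the spirit of the extension theorems of \citet{Nachbin}.

\section{The Question}

We seek a rule that turns any continuous preference into a continuous utility, and that has two further properties. A small change in the preference should cause a small change in the utility. And the rule should keep working when it is given a large sample of error-prone choices in place of the preference itself.

The natural candidate is to score an alternative by its rank: fix a probability measure $\la$, and assign to $x$ the measure of the alternatives that are worse than $x$. This breaks down when indifference classes have positive measure.

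\begin{example}
Let $\la$ be Lebesgue measure on $[0,1]$, and let the preference be represented by the Cantor function. The rank of $x$ jumps at each of the intervals on which the Cantor function is constant. It cannot be repaired by subtracting the jumps, because they account for all of its variation.
\end{example}

No choice of $\la$ avoids the problem, since any closed set is an indifference class of some continuous preference. Nor is it enough to repair one preference at a time. A thick indifference class can be broken into many thin ones by an arbitrarily small perturbation, and sampling error does exactly this to the observed choice frequencies.

Rank is the probability of beating a random threshold. Our approach is to keep this interpretation, and to draw the threshold so that it is almost surely not tied with any given alternative.

\section{The Model}

\subsection{Basic definitions}

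Throughout, $X$ is a nonempty separable metric space, and $\la$ is a Borel probability measure on $X$ that gives positive mass to every nonempty open set.\footnote{Such a measure always exists: put positive mass on each point of a countable dense set. Separability cannot be dropped, as every nonseparable metric space carries a continuous preference with no utility representation \citep{EstevezHerves}.} We write $d$ for the metric and $B(x,r)$ for open balls. Products carry the maximum metric, and $a^+=\max\{a,0\}$.

A \df{preference} $\succeq$ is a complete and transitive relation that is closed in $X\times X$. Its strict and symmetric parts are $\succ$ and $\sim$, and $\Prefs$ is the set of all preferences. A function $u$ \df{represents} $\succeq$ if $x\succeq y$ is equivalent to $u(x)\geq u(y)$.

\subsection{Two notions of joint continuity}

We write $\succeq^n\to\succeq$ for \df{closed convergence}. For complete relations it amounts to two conditions:
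\begin{itemize}
\item[(C1)] if $x\succ y$ and $(x^n,y^n)\to(x,y)$, then $x^n\succ^n y^n$ for all large $n$;
\item[(C2)] if $x\succeq y$, then there are $(x^n,y^n)\to(x,y)$ with $x^n\succeq^n y^n$ for all large $n$.
\end{itemize}
A \df{utility rule} is a function $U:\Prefs\times X\to\R$ such that $U(\succeq,\cdot)$ represents $\succeq$. It is \df{continuous} if $U(\succeq^n,x^n)\to U(\succeq,x)$ whenever $\succeq^n\to\succeq$ and $x^n\to x$. Utilities then converge uniformly on compact sets whenever preferences converge. Mas-Colell's theorem says that a continuous utility rule exists if $X$ is locally compact.

The second notion lets utility depend on a parameter. Let $T$ be a metric space. A family of preferences $(\succeq_t)_{t\in T}$ is \df{continuous} if $\{(t,x,y):x\succ_t y\}$ is open. A \df{joint utility} for the family is a continuous $U:T\times X\to\R$ such that $U(t,\cdot)$ represents $\succeq_t$ for every $t$. Only continuous families can have one.

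\subsection{Random bisection}

A \df{margin} for $\succeq$ is a Borel function $m:X\times X\to[0,1]$ with $m(x,y)>0$ if and only if $x\succ y$. The indicator $\one_\succ$ is a margin. So is the distance to the nearest pair at which the strict ranking fails,
\[
m_\succeq(x,y)=\min\bigl\{1,\ \dist\bigl((x,y),\{(x',y'):y'\succeq x'\}\bigr)\bigr\}.
\]

Let $X$ be connected and let $m$ be a margin for $\succeq$. A \df{run} is a random sequence of \df{brackets} $(\ell_k,h_k)$, generated as follows.
\begin{itemize}
\item In round $0$, draw $\ell_0$ and $h_0$ independently from $\la$. The run \df{starts} with probability $m(h_0,\ell_0)$. Otherwise it is abandoned.
\item In each later round, given the current bracket $(\ell,h)$, draw $w$ with $\la$-density
\[
\frac{m(h,w)\,m(w,\ell)}{Z_m(\ell,h)},\qquad\text{where }Z_m(\ell,h)=\int m(h,w)\,m(w,\ell)\diff\la(w).
\]
The next bracket is $(\ell,w)$ or $(w,h)$, with probability $1/2$ each.
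\end{itemize}
Connectedness ensures that $Z_m(\ell,h)>0$ (Lemma~\ref{lem:basic}). In a run that starts, $x$ \df{wins} if $x\succ h_k$ for some $k$, and \df{loses} if $\ell_k\succ x$ for some $k$. The \df{bisection utility} is
\begin{equation}\label{eq:U}
U_m(x)=\Pr(\text{the run starts and $x$ wins}).
\end{equation}
Stopping the run after round $k$ changes this number by at most $2^{1-k}$, whatever the space and the preference.

\subsection{Disconnected spaces}\label{sec:variant}

With indivisible goods, a bracket may have nothing inside it. When $X$ is locally compact, one more move takes care of this. Give $X$ a compatible metric whose closed balls are compact, and fix a dense sequence $(z_i)$. Let $K_k$ be the closed ball of radius $k$ about $z_1$. A compact metric space has countably many subsets that are both open and closed; list those of $K_k$ as $C_{k1},C_{k2},\ldots$, with repetitions if needed. List as $(L^i,H^i)$ all pairs of closed balls with centers in $\{z_1,z_2,\ldots\}$ and positive rational radii.

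Let $m$ be a continuous margin. For nonempty compact sets put $m(H,L)=\min\{m(h,\ell):h\in H,\ell\in L\}$. A bracket is now a pair $(L,H)$ with $m(H,L)>0$. The run starts from $(L^i,H^i)$ with probability $2^{-i}m(H^i,L^i)$, and is abandoned with the remaining probability. In round $k\geq1$, one of the following moves is chosen, with probability proportional to its weight.
\begin{itemize}
\item \df{Cut at $z_i$}, with weight $2^{-i}m(H,\{z_i\})\,m(\{z_i\},L)$. A fair coin adds $z_i$ to $L$ or to $H$.
\item \df{Split along $C_{ki}$}, with weight $2^{-i}m(H',L')$, where $L'=L\cup C_{ki}$ and $H'=H\cup(K_k\setminus C_{ki})$. The next bracket is $(L',H')$.
\end{itemize}
Now $x$ wins if, in some round, it is interior to $H$ or strictly better than some member of $H$. It loses if, in some round, it is interior to $L$ or strictly worse than some member of $L$. Let $U^*_m(x)$ be the probability that the run starts and $x$ wins.

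\subsection{A canonical utility}

\begin{theorem}\label{thm:canonical}
\leavevmode
\begin{enumerate}
\item Let $X$ be connected. Then $U(\succeq,x)=U_{m_\succeq}(x)$ is a utility rule, and $U(\succeq^n,x^n)\to U(\succeq,x)$ whenever $x^n\to x$ and $m_{\succeq^n}\to m_\succeq$ pointwise. If the closed balls of $X$ are compact, then $U$ is a continuous utility rule.
\item Let $X$ be locally compact, with a metric as in Section~\ref{sec:variant}. Then $U(\succeq,x)=U^*_{m_\succeq}(x)$ is a continuous utility rule.
\end{enumerate}
\end{theorem}

The first part covers closed convex subsets of $\R^d$, and Anscombe-Aumann acts over a compact set of prizes. The second covers all of Mas-Colell's theorem.

The rule in the first part is determined by the metric and the reference measure, so it is unaffected by any relabeling of alternatives that preserves these. Some such reference is unavoidable. A rule on $[0,1]$ that was invariant under all increasing homeomorphisms would assign to the usual order a utility that is constant on $(0,1)$.

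\subsection{The scope of joint continuity}

Formula~\eqref{eq:U} makes no use of compactness. The next result says that random bisection reaches every space on which the corresponding existence statement is true.

\begin{theorem}\label{thm:scope}
\leavevmode
\begin{enumerate}
\item Every continuous family of preferences on $X$ has a joint utility if and only if $X$ is connected or locally compact.
\item Let $X$ be connected. A continuous utility rule exists if and only if the points that have a compact neighborhood are dense in $X$.
\end{enumerate}
In each case where existence holds, the utility can be taken to be $U_m$ or $U^*_m$ for an explicit choice of margin and reference measure.
\end{theorem}

Thus joint utilities exist on every convex subset of a separable Banach space, and on the lotteries over $\R$. Yet adding one isolated outside option to a Hilbert space of infinite dimension destroys the property.

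The second part shows that closed convergence is too weak for the usual infinite-dimensional spaces. No lottery $p$ over $\R$ has a weakly compact neighborhood, because the lotteries $(1-\ep)p+\ep\delta_k$ have no convergent subsequence. So with unbounded prizes there is \emph{no} way to assign utilities to all preferences under which closed convergence implies convergence of utilities. By Theorem~\ref{thm:canonical}, pointwise convergence of the margins $m_\succeq$ is enough to restore the implication.

\subsection{Specific parametrizations}\label{sec:specific}

\citet{CEL23} object that a general utility need not agree with the parametrizations that economists use. On a connected space, it can be made to agree with any normalized parametrization that is itself continuous.

\begin{proposition}\label{prop:extension}
Let $X$ be connected, $(\succeq_t)_{t\in T}$ a continuous family, and $T_0\subseteq T$ nonempty and closed. Let $U_0$ be a joint utility for $(\succeq_t)_{t\in T_0}$ such that each $U_0(t,\cdot)$ has infimum $0$ and supremum $1$. Then $U_0$ extends to a joint utility for $(\succeq_t)_{t\in T}$.
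\end{proposition}

For example, let $X=\Delta([a,b])^S$ be the monetary acts on a finite state space $S$. Here closed convergence is metrizable. Following \citet{CEL23}, a preference is \df{standard} if it respects statewise first-order stochastic dominance and has a continuous representation $V$ that equals $\int u\diff p$ on constant acts $p$, where $u$ is continuous and nondecreasing with $u(a)=0$ and $u(b)=1$. Their Theorem~2 says that $V$ is jointly continuous on standard preferences. So, given any closed set of standard preferences, there is a continuous utility rule on all of $\Prefs$ that returns $V$ on that set.

\section{Utility recovery from noisy choices}

\subsection{Noisy choice data}

An agent has a preference $\succeq^*\in\Prefs$. Choice problems $\{x_i,y_i\}$ are generated by drawing $x_i$ and $y_i$ independently from $\la$, which the analyst knows. The agent picks $x_i$ with probability $q(x_i,y_i)$, independently across problems. We set $c_i=1$ if $x_i$ is picked and $c_i=-1$ otherwise. The function $q$ is Borel and unknown, and we assume only that
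\begin{equation}\label{eq:noise}
q(x,y)+q(y,x)=1,\qquad\text{and}\qquad q(x,y)>\tfrac12\iff x\succ^* y.
\end{equation}
Observe that $m^*=(2q-1)^+$ is then a margin for $\succeq^*$. The weights that random bisection needs are thus supplied by the choice probabilities themselves.

\subsection{The estimator}

A run can be generated from any Borel function $m:X\times X\to[0,1]$, margin or not, if we end it on reaching a bracket with $Z_m=0$. For a Borel set $A\subseteq X$ and $N\leq\infty$, define
\begin{multline*}
W(m,A,N)=\Pr(\text{the run starts, and reaches a round $k\leq N$}\\
\text{with }\ell_0,\ldots,\ell_k,h_k\in A).
\end{multline*}
If $m$ is a margin for $\succeq$, then $U_m(x)=W(m,\{w:x\succ w\},\infty)$. We shall replace the margin and the lower contour set by estimates.

Fix a dense sequence $(z_i)$. Let $\pi_j$ be the finite partition generated by the balls $B(z_i,1/r)$ with $i,r\in\{1,\ldots,j\}$, and let $\pi_j(w)$ be the cell containing $w$. Let $G_j(x)=B(z_i,1/j)$, where $z_i$ is the first of $z_1,\ldots,z_j$ that is nearest to $x$. Let $p_j$ be the smallest positive $\la$-mass of a cell of $\pi_j$. For a sample of size $n$, let $j=j(n)$ be the largest integer with $j^2p_j^{-4}\leq\sqrt n$, or $1$ if there is none. Then $j(n)\to\infty$. The estimated advantage of a set $A$ over a set $A'$ is
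\[
s_n(A,A')=\frac{1}{n\la(A)\la(A')}\sum_{i=1}^n c_i\,\one_A(x_i)\one_{A'}(y_i),
\]
or $0$ if either set is null. The estimated margin is
\[
m_n(y,w)=\min\{1,\ s_n(\pi_j(y),\pi_j(w))^+\}.
\]

To compare $x$ with $w$, we use the finest scale at which the data are conclusive. Call $r\in\{1,\ldots,j\}$ \df{conclusive} for $(x,w)$ if $|s_n(G_r(x),\pi_r(w))|>1/j$. Let $A_n(x)$ be the set of $w$ such that some scale is conclusive for $(x,w)$, and $s_n(G_r(x),\pi_r(w))>0$ at the largest conclusive $r$. The estimator is
\[
u_n(x)=W\bigl(m_n,A_n(x),j(n)\bigr).
\]
Both $m_n$ and $A_n(x)$ are defined cell by cell, and for large $n$ at most $n^{1/8}$ cells are not null. So $u_n(x)$ is computed by a finite recursion over pairs of cells. There is no search over preferences.

\subsection{Consistency}

\begin{theorem}\label{thm:recovery}
\leavevmode
\begin{enumerate}
\item Let $X$ be connected. For every $\succeq^*\in\Prefs$ and every $q$ satisfying~\eqref{eq:noise}, almost surely $u_n$ converges uniformly on compact sets to $U_{m^*}$, which is a continuous representation of $\succeq^*$.
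\item If $X$ is not connected and $\la$ has no atoms, then no estimator converges almost surely, even pointwise, to a representation of $\succeq^*$ for all such $\succeq^*$ and $q$.
\end{enumerate}
\end{theorem}

The units in which $U_{m^*}$ is measured depend on $q$. Given a yardstick, we can change them.

\begin{corollary}\label{cor:yardstick}
In the setting of Theorem~\ref{thm:recovery}(1), let $\gamma:[0,1]\to X$ be continuous. Suppose that $\succeq^*$ has a continuous representation $V:X\to[0,1]$ with $V(\gamma(\alpha))=\alpha$ for all $\alpha$. Then almost surely
\[
V_n(x)=\mathrm{Leb}\{\alpha\in[0,1]:u_n(\gamma(\alpha))<u_n(x)\}
\]
converges to $V(x)$ uniformly on compact sets.
\end{corollary}

Wald utilities and certainty equivalents are of this form. So is the representation $V$ of any standard preference in Section~\ref{sec:specific}, with $\gamma(\alpha)$ the constant act $\alpha\delta_b+(1-\alpha)\delta_a$. Its Bernoulli index is $u(y)=V(\delta_y)$. If $V(f)=H((\int u\diff f(s))_{s\in S})$, its aggregator is $H((\alpha_s)_{s\in S})=V((\gamma(\alpha_s))_{s\in S})$. Hence $V$, $u$ and $H$ are all recovered uniformly. This applies to subjective expected utility and to Choquet, max-min and variational preferences, and the analyst need not know which of these models is the right one.

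\subsection{Sample complexity}

Theorem~\ref{thm:recovery} gives no rate. To obtain one, we bound the error in utility by the error in preference. Write $U^\circ(\succeq,\cdot)$ for the bisection utility with margin $\one_\succ$, a continuous representation of $\succeq$. Let $\kappa(\succeq,\succeq')$ be the probability that a pair drawn from $\la\otimes\la$ is ranked differently by the two preferences, where indifference counts as a ranking of its own.

\begin{theorem}\label{thm:rate}
Let $X$ be connected.
\begin{enumerate}
\item For all $\succeq,\succeq'\in\Prefs$,
\[
\int|U^\circ(\succeq,x)-U^\circ(\succeq',x)|\diff\la(x)\leq5\sqrt{\kappa(\succeq,\succeq')}.
\]
\item Suppose it is known that $q\geq\Theta>1/2$ on $\succ^*$, and that $\succeq^*$ lies in a class $\mathcal Q\subseteq\Prefs$ whose strict parts have VC dimension $D$, with $1\leq D<\infty$.\footnote{We make the usual measurability assumptions: the indicator of each strict part is a pointwise limit of indicators from a fixed countable subclass, and empirical risk minimizers are selected measurably.} Then there is an estimate $\succeq_n\in\mathcal Q$ such that, for a universal constant $C$,
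\[
\E\int|U^\circ(\succeq_n,x)-U^\circ(\succeq^*,x)|\diff\la(x)\leq\frac{C}{2\Theta-1}\sqrt{\frac{D\log(en)}{n}}.
\]
\end{enumerate}
\end{theorem}

The corresponding bound in \citet{CEL23} has an exponent of order $1/d$ on $\R^d$. Ours has no dependence on dimension beyond $D$, and needs no Lipschitz or homogeneity assumption. It does not imply theirs, which controls the maximal error of the Wald utility.

\section{Proofs}

\subsection{Lemmas}

\begin{lemma}\label{lem:basic}
Let $X$ be connected and let $m$ be a margin for $\succeq$. If $h\succ\ell$, then $\{w:h\succ w\succ\ell\}$ is open and nonempty, so $Z_m(\ell,h)>0$. From any initial bracket, no $x$ both wins and loses, and the probability that $x$ has done neither by round $k$ is at most $2^{1-k}$. Finally, $U_m$ represents $\succeq$.
\end{lemma}

\begin{proof}
The set is open because $\succeq$ is closed. If it were empty, the nonempty closed sets $\{w:w\succeq h\}$ and $\{w:\ell\succeq w\}$ would partition $X$. A run that starts therefore goes on forever. Its brackets are nested, so $h_k\succ\ell_{k'}$ for all $k,k'$, and $x$ cannot both win and lose.

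Give a bracket $(\ell,h)$ the score $2$ if $h\succ x\succ\ell$, the score $1$ if $x\sim h$ or $x\sim\ell$, and the score $0$ otherwise. Whenever $h\succ w\succ\ell$, the scores of $(\ell,w)$ and $(w,h)$ add up to the score of $(\ell,h)$. So the expected score halves in each round, and is at most $2^{1-k}$ in round $k$. While $x$ has neither won nor lost, the score is at least $1$. This gives the bound.

If $x\succeq y$, then $x$ wins whenever $y$ does, so $U_m(x)\geq U_m(y)$. If $x\succ y$, the pairs $(\ell,h)$ with $x\succ h\succ\ell\succ y$ form an open set, which is nonempty by the first claim applied twice. The run starts in this set with positive probability, and then $x$ wins and $y$ loses. So $U_m(x)>U_m(y)$.
\end{proof}

The next lemma drives both the continuity results and the statistical results.

\begin{lemma}\label{lem:stable}
Let $X$ be connected, $m$ a margin for $\succeq$, and $x\in X$. Let $m^n:X\times X\to[0,1]$ be Borel functions that converge to $m$ almost everywhere for $\la\otimes\la$. Let $A^n$ be Borel sets such that, for $\la$-almost every $w$,
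\begin{equation}\label{eq:verdict}
\begin{aligned}
x\succ w&\implies w\in A^n\text{ for all large }n,\\
w\succ x&\implies w\notin A^n\text{ for all large }n.
\end{aligned}
\end{equation}
If $N_n\to\infty$, where $N_n=\infty$ is allowed, then $W(m^n,A^n,N_n)\to U_m(x)$.
\end{lemma}

\begin{proof}
A history of length $k$ consists of the draws $\ell_0,h_0,w_1,\ldots,w_k$ and $k$ coin tosses. With respect to the product of $\la^{k+2}$ and counting measure, the histories of runs that start and reach round $k$ have density
\[
f_k=m(h_0,\ell_0)\prod_{i=1}^k\frac{m(h_{i-1},w_i)\,m(w_i,\ell_{i-1})}{2Z_m(\ell_{i-1},h_{i-1})},
\]
where a factor with zero denominator is read as $0$. Define $f^n_k$ in the same way from $m^n$. By Fubini's theorem and bounded convergence, $Z_{m^n}\to Z_m$ almost everywhere. Given the coin tosses, each pair of arguments in the formula consists of two different coordinates of the history. Hence $f_k^n\to f_k$ at almost every history with $f_k>0$.

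Let $E^n$ be the event that defines $W(m^n,A^n,N_n)$. Let $F^n$ be the event that the run starts and reaches a round $k$ with $h_0,\ldots,h_k,\ell_k\notin A^n$. These events are disjoint: if they occurred in rounds $k$ and $k'$, they would disagree about $h_k$ when $k\leq k'$, and about $\ell_{k'}$ when $k'\leq k$. Writing $\Pr^n$ for probabilities under $m^n$, we get
\begin{equation}\label{eq:total}
{\Pr}^n(E^n)+{\Pr}^n(F^n)\leq\iint m^n\diff\la\diff\la\ \longrightarrow\ M:=\iint m\diff\la\diff\la.
\end{equation}

Fix $k$. In a history with $f_k>0$ and $x\succ h_k$, we also have $x\succ\ell_i$ for all $i\leq k$. By~\eqref{eq:verdict}, almost every such history implies $E^n$ for all large $n$. Fatou's lemma gives
\[
\liminf_n{\Pr}^n(E^n)\geq\Pr(\text{the run starts and }x\succ h_k).
\]
Letting $k\to\infty$, we obtain $\liminf\Pr^n(E^n)\geq U_m(x)$. The same argument shows that $\liminf\Pr^n(F^n)$ is at least the probability that the run starts and $x$ loses. By Lemma~\ref{lem:basic}, that probability is $M-U_m(x)$. Now~\eqref{eq:total} yields $\Pr^n(E^n)\to U_m(x)$.
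\end{proof}

Taking $m^n=m$ and $A^n=\{w:x^n\succ w\}$ with $x^n\to x$ shows that $U_m$ is continuous, for every margin $m$.

\begin{lemma}\label{lem:margin}
Suppose that $\succeq^n\to\succeq$, and that the closed balls of radius $r\in(0,1]$ about $x$ and $y$ are compact. Then $\min\{r,m_{\succeq^n}(x,y)\}\to\min\{r,m_\succeq(x,y)\}$.
\end{lemma}

\begin{proof}
By (C2), every pair $(x',y')$ with $y'\succeq x'$ is a limit of pairs ranked in that way by $\succeq^n$. So $\limsup m_{\succeq^n}(x,y)\leq m_\succeq(x,y)$. Suppose that $\rho=\liminf m_{\succeq^n}(x,y)<r$. Along a subsequence there are pairs $(x^n,y^n)$, with $y^n\succeq^n x^n$, whose distance to $(x,y)$ tends to $\rho$. By compactness a further subsequence converges to some $(x',y')$, and $y'\succeq x'$ by (C1). So $m_\succeq(x,y)\leq\rho$.
\end{proof}

\begin{lemma}\label{lem:lc}
Let $X$ be locally compact and $T$ a metric space. Suppose that $m_t$ is a margin for $\succeq_t$, and that $m_t(x,y)$ is continuous in $(t,x,y)$. Then $(t,x)\mapsto U^*_{m_t}(x)$ is well defined and is a joint utility.
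\end{lemma}

\begin{proof}
We first fix $t$ and drop it from the notation. Given a bracket $(L,H)$, let $\ell$ be a best element of $L$ and $h$ a worst element of $H$. If the open set $\{w:h\succ w\succ\ell\}$ is nonempty, it contains some $z_i$, and the cut at $z_i$ has positive weight. If it is empty, then $\{w\in K_k:\ell\succeq w\}$ is open and closed in $K_k$, and the split along it has positive weight. Moves of positive weight lead to brackets. So a run that starts goes on forever.

The sets $L$ and $H$ only grow, so the conditions for winning and losing persist once they hold. If $y$ wins and $x$ loses, then in a late enough round there are $h'\in H$ and $\ell'\in L$ with $y\succeq h'\succ\ell'\succeq x$. Thus
\begin{equation}\label{eq:excl}
\text{if $x\succeq y$, it cannot happen that $y$ wins and $x$ loses.}
\end{equation}

Next we show that, in a run that starts, $x$ almost surely wins or loses. Give a bracket the score $0$ if $x$ has won or lost. Otherwise $h\succeq x\succeq\ell$, and we give the score $2$ if $h\succ x\succ\ell$ and $1$ if not. As in Lemma~\ref{lem:basic}, the scores of the two outcomes of a cut add up to at most the current score. Once $x$ is interior to $K_k$, a split in round $k$ makes $x$ interior to $L'$ or to $H'$, so the score drops to $0$. From then on the expected score is at least halved in each round, which proves the claim.

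By this claim and~\eqref{eq:excl}, if $x\succeq y$ then almost surely $x$ wins whenever $y$ does. If $x\succ y$, some pair $(L^i,H^i)$ is a bracket with $y$ interior to $L^i$ and $x$ interior to $H^i$. Starting there, $x$ wins and $y$ loses. So $U^*_m$ represents $\succeq$.

Now let $t$ vary. For fixed compact sets, $m_t(H,L)$ is continuous in $t$. So are the weights of the moves, their sum, and the probability $M_t$ that the run starts, as the series converge uniformly. There are countably many histories of each length. The probability of a given history is continuous at every $t$ where it is positive, hence lower semicontinuous everywhere. The set of $(t,x)$ such that $x$ has won in that history is open, since $x\succ_t y$ is equivalent to $m_t(x,y)>0$. Summing over histories of length $k$ and taking the supremum over $k$ shows that $U^*_{m_t}(x)$ is lower semicontinuous in $(t,x)$. By the same argument, so is the probability of losing, which equals $M_t-U^*_{m_t}(x)$. Hence $U^*_{m_t}(x)$ is continuous.
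\end{proof}

\subsection{Proof of Theorem~\ref{thm:canonical}}

Let $X$ be connected. By Lemma~\ref{lem:basic}, $U$ is a utility rule. Suppose that $m_{\succeq^n}\to m_\succeq$ pointwise and $x^n\to x$. These margins are $1$-Lipschitz, so $m_{\succeq^n}(x^n,w)\to m_\succeq(x,w)$ and $m_{\succeq^n}(w,x^n)\to m_\succeq(w,x)$ for every $w$. Hence $A^n=\{w:x^n\succ^n w\}$ satisfies~\eqref{eq:verdict}, and Lemma~\ref{lem:stable} gives
\[
U(\succeq^n,x^n)=W(m_{\succeq^n},A^n,\infty)\to U(\succeq,x).
\]
If closed balls are compact, then closed convergence implies pointwise convergence of the margins, by Lemma~\ref{lem:margin} with $r=1$.

For the second part, let $\succeq^n\to\succeq^\infty$ and let $T=\{1,2,\ldots,\infty\}$, with $n\to\infty$ as usual. By Lemma~\ref{lem:margin} and the Lipschitz property, $m_{\succeq^t}(x,y)$ is continuous in $(t,x,y)$. Lemma~\ref{lem:lc} completes the proof. \qed

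\subsection{Proof of Theorem~\ref{thm:scope}}

\emph{Sufficiency in (1).} Given a continuous family, let
\[
m_t(x,y)=\min\bigl\{1,\ \dist\bigl((t,x,y),\{(t',x',y'):y'\succeq_{t'}x'\}\bigr)\bigr\}.
\]
The set in this formula is closed, so $m_t$ is a margin for $\succeq_t$, and it is continuous in $(t,x,y)$. If $X$ is locally compact, apply Lemma~\ref{lem:lc}. If $X$ is connected and $(t^n,x^n)\to(t,x)$, apply Lemma~\ref{lem:stable} with $m^n=m_{t^n}$ and $A^n=\{w:x^n\succ_{t^n}w\}$. It shows that $U_{m_t}(x)$ is a joint utility.

\emph{Sufficiency in (2).} Let $Y$ be a countable dense set of points that have compact neighborhoods, and take $\la$ concentrated on $Y$ with positive mass on each point. For $y\in Y$, choose $r(y)\in(0,1]$ so that the closed ball of radius $r(y)$ about $y$ is compact. Put $r=1$ off $Y$. Assign to $\succeq$ the bisection utility with margin $\min\{r(x),r(y),m_\succeq(x,y)\}$. If $\succeq^n\to\succeq$, these margins converge on $Y\times Y$ by Lemma~\ref{lem:margin}. If also $x^n\to x$, then $A^n=\{w:x^n\succ^n w\}$ satisfies~\eqref{eq:verdict} by (C1). Lemma~\ref{lem:stable} shows that the rule is continuous.

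For necessity we use the following device. Say that a sequence $(a_k)$ \df{escapes} if it has no convergent subsequence. If a point has no compact neighborhood, then every closed ball about it contains an escaping sequence. The \df{bumps} of such a sequence are the functions $\beta_k(x)=(1-k\,d(x,a_k))^+$. We have $\beta_k(a_k)=1$. Since $\liminf_k d(x,a_k)>0$, every $x$ has a neighborhood on which $\beta_k=0$ for all large $k$.

\emph{Necessity in (1).} Suppose that $X$ is neither connected nor locally compact. Partition $X$ into nonempty open sets $X_1$ and $X_0$ so that some $a\in X_1$ has no compact neighborhood, and fix $b\in X_0$. Choose an escaping sequence $(e_j)$ in $X_1$, with bumps $\eta_j$. For each $j$, choose an escaping sequence $(a_{jk})_k$ in $X_1$ within distance $1/j$ of $a$, with bumps $\beta_{jk}$. Let $T\subseteq\R^2$ consist of the points
\[
t_0=(0,0),\qquad t_j=(1/j,0),\qquad t_{jk}=(1/j,1/(jk))\qquad(j,k\geq1).
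\]
Assign to them the preferences represented by the continuous functions that vanish on $X_0$ and are given on $X_1$ by
\[
v_0=1,\qquad v_j=1-\eta_j,\qquad v_{jk}=\max\{1/k,\ (1-\eta_j)(1-\beta_{jk})\}.
\]

This family is continuous. Each $t_{jk}$ is isolated. At $t_j$, we have $v_{jk}\to v_j$ locally uniformly. At $t_0$, the strict pairs are those in $X_1\times X_0$. Each $x\in X_1$ has a neighborhood on which $v_j=1$ for all large $j$, while every $v_{jk}$ is positive on $X_1$. So these strict rankings also persist nearby.

Suppose that $U$ is a joint utility. Since $v_{jk}(a_{jk})=v_{jk}(e_j)$ and $v_j(e_j)=v_j(b)$,
\[
U(t_{jk},a_{jk})=U(t_{jk},e_j)\ \longrightarrow\ U(t_j,e_j)=U(t_j,b)\qquad(k\to\infty).
\]
Choose $k(j)$ so that the first and last terms differ by at most $1/j$. As $(t_{jk(j)},a_{jk(j)})\to(t_0,a)$, we obtain $U(t_0,a)=U(t_0,b)$. This contradicts $a\succ_{t_0}b$.

\emph{Necessity in (2).} Let $O$ be a nonempty open set in which no point has a compact neighborhood. Fix $a\in O$ and $b\neq a$. Let $v:X\to[0,1]$ be continuous and zero off $O$, with $v(a)=1$ and $v(b)=0$, and let it represent $\succeq$. Let $(o_i)$ be a dense sequence in $O$. For $i\leq j$, choose an escaping sequence $(a_{ijk})_k$ within distance $1/j$ of $o_i$, with bumps $\beta_{ijk}$. Let $\succeq_{jk}$ be represented by
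\[
v_{jk}=v\prod_{i\leq j}(1-\beta_{ijk}).
\]
For fixed $j$, every point has a neighborhood on which $v_{jk}=v$ for all large $k$. So $\succeq_{jk}\to\succeq$ as $k\to\infty$. If $U$ is a continuous utility rule, we can therefore choose $k(j)$ so that
\begin{equation}\label{eq:gap}
U(\succeq_{jk(j)},a)-U(\succeq_{jk(j)},b)\geq\tfrac12\bigl(U(\succeq,a)-U(\succeq,b)\bigr)>0.
\end{equation}

Every $y\in X$ is a limit of points $y^j$ with $v_{jk(j)}(y^j)=0$. If $y\notin O$ take $y^j=y$. If $y\in O$ take $y^j=a_{ijk(j)}$, where $o_i$ is nearest to $y$ among $o_1,\ldots,o_j$. Then $x\succeq_{jk(j)}y^j$ for every $x$. So $\succeq_{jk(j)}$ converges to complete indifference: we have just checked (C2), and (C1) is vacuous. The left side of~\eqref{eq:gap} must then tend to $0$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:extension}}

Let $U:T\times X\to[0,1]$ be a joint utility from Theorem~\ref{thm:scope}, and let $(z_j)$ be dense in $X$. By Tietze's theorem, extend each $U_0(\cdot,z_j)$ to a continuous $g_j:T\to[0,1]$. Put $\tau(t)=\dist(t,T_0)$. For $t\notin T_0$, define
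\begin{align*}
\Gamma_t(x,y)&=(U(t,x)-U(t,y))^+/\tau(t),\\
\tilde g_j(t)&=\min_{i\leq j}\{g_i(t)+\Gamma_t(z_j,z_i)\},\\
f(t,x)&=\sup_j\ \min\Bigl\{\tilde g_j(t),\ \Gamma_t(x,z_j),\ \frac{1}{j\tau(t)}\Bigr\}.
\end{align*}
The terms in the supremum are continuous, lie in $[0,1]$, and tend to $0$ locally uniformly as $j\to\infty$. So $f$ is continuous on $(T\setminus T_0)\times X$. Also, $f(t,x)$ is a nondecreasing function of $U(t,x)$, so $f(t,\cdot)+\tau(t)U(t,\cdot)$ represents $\succeq_t$. We extend $U_0$ by this function. It remains to show that $f(t,x)\to U_0(t_0,x_0)$ when $(t,x)\to(t_0,x_0)$ with $t\notin T_0$ and $t_0\in T_0$.

Write $v=U_0(t_0,\cdot)$. Since $X$ is connected, the numbers $v(z_j)$ are dense in $[0,1]$. If $v(z_i)<v(z_j)$ then $\Gamma_t(z_j,z_i)\to\infty$. It follows that $\tilde g_j(t)\to v(z_j)$ for each $j$.

If $v(z_j)<v(x_0)$, the $j$th term of $f(t,x)$ tends to $v(z_j)$. By density, and because $f\geq0$, we get $\liminf f(t,x)\geq v(x_0)$.

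For the upper bound we may assume $v(x_0)<1$. Fix $i$ with $v(z_i)>v(x_0)$, so that eventually $z_i\succ_t x$. The $j$th term vanishes unless $x\succ_t z_j$, and in that case $\Gamma_t(z_j,z_i)=0$. So all terms with $j\geq i$ are at most $g_i(t)$. Each of the finitely many other terms eventually vanishes if $v(z_j)>v(x_0)$, and otherwise has limit superior at most $v(z_j)\leq v(x_0)$. Thus $\limsup f(t,x)\leq v(z_i)$, and $v(z_i)$ can be taken arbitrarily close to $v(x_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:recovery}}

Let $s=2q-1$. For sets of positive measure, let $\bar s(A,A')$ be the average of $s$ over $A\times A'$, which is the expectation of $s_n(A,A')$. Take $n$ large enough that $j=j(n)$ satisfies $j^2p_j^{-4}\leq\sqrt n$. If $A$ and $A'$ are cells of $\pi_j$ that are not null, then $s_n(A,A')$ is an average of $n$ independent variables bounded in absolute value by $p_j^{-2}$. Hoeffding's inequality gives
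\[
\Pr\bigl(|s_n(A,A')-\bar s(A,A')|>1/j\bigr)\leq2\exp\bigl(-np_j^4/(2j^2)\bigr)\leq2e^{-\sqrt n/2}.
\]
There are at most $p_j^{-2}\leq\sqrt n$ such pairs of cells. Almost surely no sampled alternative lies in a null cell of any of the partitions. By the Borel-Cantelli lemma, and by averaging over cells, the following therefore holds almost surely for all large $n$:
\begin{equation}\label{eq:good}
|s_n(A,A')-\bar s(A,A')|\leq1/j(n)
\end{equation}
for all unions $A,A'$ of cells of $\pi_{j(n)}$ that have positive measure. Fix a sample path with this property. The rest of the argument is deterministic.

The partitions $\pi_j$ are nested and generate the Borel sets. By martingale convergence, $\bar s(\pi_j(y),\pi_j(w))\to s(y,w)$ for almost every $(y,w)$. With~\eqref{eq:good}, this gives $m_n\to m^*$ almost everywhere.

Let $x^n\to x$. We verify~\eqref{eq:verdict} for the sets $A_n(x^n)$. Almost every $w$ lies in no null cell. Fix such a $w$, and suppose that $x\succ^*w$. Choose $\ep>0$ so that $s>0$ on $B(x,\ep)\times B(w,\ep)$. Choose $r_0>5/\ep$ so that $\pi_{r_0}(w)\subseteq B(w,\ep)$ and one of $z_1,\ldots,z_{r_0}$ lies in $B(x,\ep/5)$. If $x'\in B(x,\ep/5)$ and $r\geq r_0$, the center of $G_r(x')$ is within $2\ep/5$ of $x'$, and so $G_r(x')\subseteq B(x,\ep)$. Hence
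\[
\bar s(G_r(x'),\pi_r(w))>0\qquad\text{for all }r\geq r_0\text{ and }x'\in B(x,\ep/5).
\]
For $r=r_0$ the left side takes finitely many values as $x'$ varies. Let $\zeta>0$ be the least of them.

Let $n$ be so large that~\eqref{eq:good} holds, $x^n\in B(x,\ep/5)$, and $j=j(n)>\max\{r_0,2/\zeta\}$. For $r\leq j$, the sets $G_r(x^n)$ and $\pi_r(w)$ are unions of cells of $\pi_j$. So $s_n(G_r(x^n),\pi_r(w))$ exceeds $1/j$ for $r=r_0$, and exceeds $-1/j$ for $r_0\leq r\leq j$. The largest conclusive scale is therefore at least $r_0$, and the estimate there is positive. That is, $w\in A_n(x^n)$. If instead $w\succ^*x$, the same argument with signs reversed gives $w\notin A_n(x^n)$ for all large $n$.

Lemma~\ref{lem:stable} now shows that $u_n(x^n)\to U_{m^*}(x)$ whenever $x^n\to x$. We have seen that $U_{m^*}$ is continuous and represents $\succeq^*$. If convergence were not uniform on some compact set, a convergent subsequence of points at which it fails would contradict what we have just shown. This proves the first part.

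For the second, partition $X$ into nonempty open sets $X_1\ni a$ and $X_0\ni b$. For $\theta\in\{0,1\}$, let $\succeq_\theta$ be represented by $\theta+d(\cdot,a)$ on $X_1$ and by $-d(\cdot,b)$ on $X_0$. Then $a\sim_0b$ and $a\succ_1b$, and the two preferences agree on every other pair. Let the agent make no errors and break ties by a fair coin. Since $\la$ has no atoms, the data have the same law under both preferences. An estimated utility difference between $a$ and $b$ cannot converge almost surely both to zero and to a positive limit. \qed

\subsection{Proof of Corollary~\ref{cor:yardstick}}

Fix a sample path as in the previous proof, and let $x^n\to x$. If $\alpha<V(x)$, then $x\succ^*\gamma(\alpha)$, so $u_n(\gamma(\alpha))<u_n(x^n)$ for all large $n$. If $\alpha>V(x)$, the reverse inequality holds for all large $n$. By bounded convergence, $V_n(x^n)\to V(x)$. As before, this implies uniform convergence on compact sets. \qed

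\subsection{Proof of Theorem~\ref{thm:rate}}

We simulate the run with margin $\one_\succ$ by rejection. Let $x,v_1,v_2,\ldots$ be independent draws from $\la$, with a fair coin attached to each $v_i$. If $v_2\succ v_1$, start from the bracket $(v_1,v_2)$ and present $v_3,v_4,\ldots$ in turn. A point strictly inside the current bracket replaces the endpoint selected by its coin. Any other point is discarded. The accepted points generate a run with the required law.

The \df{outcome} is $0$ if the run does not start. Otherwise it is fixed the first time that $x$ is not strictly inside the bracket $(\ell,h)$: it is $1$ if $x\succeq h$ and $0$ if $\ell\succeq x$. In the first case $x$ can never lose, and in the second it can never win. So by Lemma~\ref{lem:basic}, the expected outcome given $x$ is $U^\circ(\succeq,x)$. Simulate the run for $\succeq'$ with the same draws and coins. The integral in the theorem is then at most the probability that the two outcomes differ.

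Let $R_k$ be the event that the outcome for $\succeq$ is still open after $k$ presentations. Let $\mu_k$ be the $\la$-mass of the alternatives strictly inside its bracket at that time, with $\mu_k=0$ if the run does not start. The brackets do not depend on $x$, so $\Pr(R_k)=\E\mu_k$. The next point is accepted with probability $\mu_k$, and the coin then leaves an expected mass of at most $\mu_k/2$. By Jensen's inequality,
\[
\E\mu_{k+1}\leq\E\mu_k-\tfrac12\E\mu_k^2\leq\E\mu_k-\tfrac12(\E\mu_k)^2.
\]
Induction gives $\Pr(R_k)\leq2/(k+2)$.

Write $\kappa=\kappa(\succeq,\succeq')$. Let $e(w)$ be the $\la$-mass of the alternatives that the two preferences rank differently against $w$, so that $\int e\diff\la=\kappa$. Let $(\ell,h)$ be the bracket for $\succeq$ after $k$ presentations. We claim that
\begin{equation}\label{eq:exch}
\E[\one_{R_k}e(h)]\leq\kappa\qquad\text{and}\qquad\E[\one_{R_k}e(\ell)]\leq\kappa.
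\end{equation}
Group the $k+3$ draws $x,v_1,\ldots,v_{k+2}$ into indifference classes of $\succeq$. At every stage, none of the $v_i$ used so far is strictly inside the bracket. So on $R_k$ the draw $x$ is alone in its class, and $h$ is the earliest member of the next class up. For each of the $k+3$ draws, define its \df{load} as the average of $e$ over the next class up, if there is one and the draw is alone in its own class, and as $0$ otherwise. By exchangeability of the $v_i$, $\E[\one_{R_k}e(h)]$ is at most the expected load of $x$. By exchangeability of all the draws, this is $1/(k+3)$ times the expected total load. Different classes have different successors, so the total load is at most the sum of $e$ over all draws, which has mean $(k+3)\kappa$. This proves the first inequality in~\eqref{eq:exch}, and the second is symmetric.

Fix an integer $N\geq0$. The two outcomes agree unless one of the following happens:
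\begin{itemize}
\item one of the three pairs among $x,v_1,v_2$ is ranked differently;
\item for some $k<N$, the event $R_k$ occurs and $v_{k+3}$ is ranked differently against $x$, $\ell$ or $h$;
\item the event $R_N$ occurs.
\end{itemize}
By~\eqref{eq:exch}, these have total probability at most $3(N+1)\kappa+2/(N+2)$. If $\kappa>0$, take $N+1=\lfloor\kappa^{-1/2}\rfloor$ to obtain $5\sqrt\kappa$. If $\kappa=0$, let $N\to\infty$. This proves the first part.

For the second part we use the following bound of \citet{MassartNedelec}. Consider $n$ independent observations with binary labels whose regression function $\eta$ satisfies $|2\eta-1|\geq\xi$. Suppose that the Bayes classifier lies in a class of VC dimension $D$, and that $\xi>\sqrt{D/n}$. Then an empirical risk minimizer over the class has expected excess risk at most $C'D(1+\log(n\xi^2/D))/(n\xi)$, where $C'$ is universal.

Label $(x_i,y_i)$ by $0$ if $c_i=-1$. If $c_i=1$, label it by $1$ with probability $2/(2\Theta+1)$ and by $0$ otherwise. The regression function is $\eta=2q/(2\Theta+1)$. With $\xi=(2\Theta-1)/(2\Theta+1)$, we have $2\eta-1\geq\xi$ on $\succ^*$ and $2\eta-1\leq-\xi$ off it. So the Bayes classifier is $\one_{\succ^*}$. Let $\succeq_n\in\mathcal Q$ have a strict part that misclassifies the fewest labels. Its excess risk is at least
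\[
\xi\,(\la\otimes\la)({\succ_n}\mathbin{\triangle}{\succ^*})\geq\tfrac{\xi}{2}\,\kappa(\succeq_n,\succeq^*).
\]
If $\xi>\sqrt{D/n}$, it follows that $\E\kappa(\succeq_n,\succeq^*)\leq2C'D\log(en)/(n\xi^2)$. The first part, Jensen's inequality, and $\xi\geq(2\Theta-1)/3$ then give the result. If $\xi\leq\sqrt{D/n}$, the stated bound holds for any $C\geq3$, because utilities lie in $[0,1]$. \qed

\end{document}
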